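\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\est}{\mathrm{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Contextual Equilibrium Pricing\\ When Only Total Supply Is Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator posts prices to $n$ price-taking suppliers whose private convex costs depend on observed contexts, and it sees only their exact total production. Jalota, Sun and Azizan bound the unmet demand, cost regret and payment regret over $T$ periods by $O(T^{2/3}\est(T)^{1/3})$, where $\est(T)$ is the worst-case regret of an online regression oracle. We first show that the same oracle yields $O(\est(T))$. We then find the limit of further improvement. If the suppliers have equal size, and each supply function lies in a known class of sup-norm metric entropy at most $h(\varepsilon)$, then a deterministic policy, not necessarily efficient, has regret
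\[
O\left(\int_0^1\min\Big\{T,\ \sqrt{T\,h(\varepsilon)},\ \sqrt n\,h(\varepsilon)\Big\}\,d\varepsilon\right).
\]
Under a convexity condition on $h$ that covers parametric and polynomial entropies, we construct markets with quadratic costs and entropy at most $2h$ in which no policy improves on this by more than a constant factor. For example, with $m$ parameters per supplier and $T\ge mn$, the worst-case regret is $\Theta(m\sqrt n)$, against $\Theta(m)$ when every supplier is metered separately. Both bounds follow from a tight result that allows suppliers of different sizes and complexities.
\end{abstract}

\section{Introduction}

Since Walras~\cite{walras}, price discovery has been described as a process of trial and correction: announce a price, compare supply with demand, and adjust. In markets such as electricity, the target moves before this process can finish, because costs change with weather and fuel prices. The operator can observe these conditions, but it does not know how each supplier responds to them.

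Jalota, Sun and Azizan~\cite{jsa} formulate this as an online learning problem with three performance metrics: unmet demand, cost regret and payment regret. They show that time-varying costs force linear regret if the operator has no side information. When it observes contexts that determine the costs, they obtain regret $O(T^{2/3}\est(T)^{1/3})$ from an online regression oracle with regret $\est(T)$ \cite[Theorem~3]{jsa}. They note that the exponent $2/3$ is the optimal one for Lipschitz bandits, but give no lower bound for the contextual pricing problem itself.

We ask how far this guarantee can be improved. Two features of the model decide the answer. Production is observed exactly, and the operator knows what production it wants, so there is no need to explore. On the other hand, the observation is a \emph{sum} of $n$ unknown functions, each evaluated at its own context. A forecast error therefore does not identify the supplier that caused it.

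\subsection{Contributions}

We work in the contextual model of~\cite{jsa}, with myopic suppliers, exact observations and a known class of supply functions. Quantities are normalized so that the whole market has size one.

We begin with the oracle setting (Section~\ref{sec:oracle}). A deterministic policy that updates the oracle once per period has regret $O(\est(T))$ on all three metrics. It trains the oracle on the bit ``demand was met'' in place of the observed production. For a finite class $\F$, this reduces the regret from $O(T^{2/3}\log^{1/3}|\F|)$ to $O(\log|\F|)$.

Such bounds grow linearly in the number of suppliers. Our main result, Theorem~\ref{thm:main}, gives the correct dependence. We describe a market by a list of \emph{layers}, each with a width and a dimension. For every list of total width at most one, we determine the worst-case regret up to constant factors. The upper bound (Section~\ref{sec:many}) holds for arbitrary nonlinear classes and is information-theoretic. The lower bound (Section~\ref{sec:lower}) holds for randomized policies and uses only quadratic costs, constant demand and contexts fixed in advance.

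Three consequences follow. For suppliers of equal size, we obtain the entropy integral in the abstract, which is tight for regular entropy profiles (Theorem~\ref{thm:entropy}). For suppliers of sizes $w_1\ge\dots\ge w_n$ with $m$ parameters each, the worst-case regret is $\Theta(m\sum_i w_i\sqrt i)$ once $T\ge mn$ (Corollary~\ref{cor:sizes}). If production is metered by zone, the number of suppliers behind one meter takes the place of $n$ (Corollary~\ref{cor:zones}).

Tightness here refers to the worst class of a given complexity, and particular classes can be easier. For finitely many types per supplier, our bounds differ by a factor of $\sqrt{\log n}$ (Proposition~\ref{prop:finite}).

\section{Literature Review}

The contextual algorithm of~\cite{jsa} discretizes prices and applies the reduction of Foster and Rakhlin~\cite{fr}. Our view of the problem is closer to contextual search, in which a learner guesses a value and is told whether the guess was too high. Mao, Paes Leme and Schneider~\cite{mps} treat Lipschitz classes, and Liu, Paes Leme and Schneider~\cite{lps} obtain horizon-free bounds from covering numbers. Those algorithms work directly with the hypothesis class. Our oracle reduction uses a quadratic surrogate loss, an idea found in MetaGrad~\cite{vek} and in online inverse optimization~\cite{stbo}; see~\cite{sakaue} for a recent application of online convex optimization to contextual search. Using two adjacent prices to bypass a discontinuous forecast resembles a device from calibration~\cite{foster}.

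The closest results to our main theorem concern realizable online regression. Extending Littlestone's work~\cite{littlestone}, Attias et al.~\cite{attias} characterize the optimal cumulative loss through binary trees. Our Lemma~\ref{lem:forecaster} is a version of their argument. Doron-Arad, Mehalel and Mossel~\cite{dmm} bound this loss by the integral of the sup-norm entropy. The class of total supply functions can have entropy of order $nh(\varepsilon)$, so their bound gives $n\int h$. Sequential chaining~\cite{rst} gives $\int\min\{T,\sqrt{Th}\}$ for every $n$. With $m$ parameters per supplier and $T\ge mn$, the better of these is $\min\{mn,\sqrt{mT}\}$, whereas we prove $m\sqrt n$. For linear classes, such a square-root saving follows from orthogonal projection. Our contribution is to obtain it for arbitrary classes, at all scales together and without logarithmic losses, and to show that the resulting formula is tight.

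Our lower bound adapts the constrained random walks of discrepancy theory. Freezing coordinates near the boundary of the cube comes from Lovett and Meka~\cite{lm}, and stepping orthogonally to the current position appears in~\cite{lrr}. The case of finitely many types is related to coin weighing~\cite{er}.

\section{Model}\label{sec:model}

This section recalls the contextual market of~\cite[Section~6]{jsa} and relates its three metrics to a single quantity. We write $c$ and $C$ for positive absolute constants.

\subsection{Market Model with Contexts}

In period $t\le T$, the operator sees a demand $d_t$ and contexts $\theta_t=(\theta_{1t},\dots,\theta_{nt})$, and posts a price $p_t\in[0,1]$. Supplier $i$ has an increasing, differentiable and strongly convex cost $c_{it}(\cdot)=c_i(\cdot\,;\phi_i,\theta_{it})$, where $\phi_i$ is fixed and private. It produces the quantity $f_i(p_t;\theta_{it})$ that maximizes $p_tx-c_{it}(x)$ over $x\ge0$. The operator observes only
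\[
X_t=f(p_t;\theta_t),\qquad\text{where } f(p;\theta)=\sum_{i=1}^n f_i(p;\theta_i).
\]
It knows $T$ and a class $\F$ that contains $f$. We abbreviate $z=(p,\theta)$.

We choose units so that the functions in $\F$ take values in $[0,1]$ and $d_t\in[\underline d,\bar d]\subset(0,1)$. The assumptions on costs imply that $f(0;\theta)=0$ and that each $f_i$ is nondecreasing in $p$. A known strong convexity constant makes $f$ Lipschitz in $p$ with a known constant $L$. As in~\cite{jsa}, each period has a clearing price $p_t^*\in[0,1]$, and the combined cost of the suppliers is $\ell$-smooth. We use smoothness only through its consequence
\begin{equation}\label{eq:smooth}
p-p_t^*\le \ell\,\big(f(p;\theta_t)-d_t\big)\qquad\text{for }p\ge p_t^*.
\end{equation}
Asymptotic notation treats $\ell$, $\underline d$ and $\bar d$ as constants.

All our lower bounds use \emph{quadratic markets}. In these, $d_t=1/4$ and $c_{it}(x)=x^2/(2\alpha_{it})$, where the slope $\alpha_{it}>0$ depends on $(\phi_i,\theta_{it})$ and the total slope $A_t=\sum_i\alpha_{it}$ lies in $[1/2,1]$. Then $X_t=A_tp_t$, and the assumptions hold with $L=1$ and $\ell=2$.

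\subsection{Performance Metrics}

Let $x_{it}$ and $x^*_{it}$ be the productions of supplier $i$ at the prices $p_t$ and $p_t^*$. The unmet demand, cost regret and payment regret are
\[
U_T=\sum_t(d_t-X_t)_+,\qquad
C_T=\sum_{t,i}\big(c_{it}(x_{it})-c_{it}(x_{it}^*)\big),\qquad
P_T=\sum_t\big(p_tX_t-p_t^*d_t\big).
\]
The \emph{regret} of a policy is $\max\{\EE U_T,\EE C_T,\EE P_T\}$, where the expectation is over its own randomness. The terms of $C_T$ and $P_T$ can be negative. Even so, the total imbalance $M_T=\sum_t|X_t-d_t|$ controls the regret in both directions.

\begin{lemma}[Imbalance and Regret]\label{lem:metrics}
In every market, $\max\{U_T,C_T,P_T\}\le(1+\ell)M_T$. In a quadratic market, $P_T=2C_T$ and $M_T\le 3U_T+4C_T$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\section{Pricing with a Regression Oracle}\label{sec:oracle}

We first turn forecasts of supply into prices (Section~\ref{sec:reduction}). As a warm-up, we then apply this reduction to the oracle of~\cite{jsa} (Section~\ref{sec:est}).

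\subsection{From Forecasts to Prices}\label{sec:reduction}

A \emph{forecaster} announces a function $\hat f_t$ in each period and then receives an input $z_t$ with a label $y_t$. We would like to post a price at which the forecast equals demand. Since $\hat f_t$ need not be continuous or monotone, Algorithm~\ref{alg} finds two nearby prices whose forecasts lie on opposite sides of the demand. After seeing the production, it trains the forecaster at the one whose forecast was on the wrong side.

\begin{algorithm}[ht]
\caption{Pricing at the Forecast Equilibrium}\label{alg}
\KwIn{A forecaster, a rule for the labels $y_t$, and a tolerance $\rho>0$}
\For{$t=1,\dots,T$}{
Receive $\theta_t$, $d_t$ and the forecast $\hat f_t$\;
\uIf{$\hat f_t(0;\theta_t)\ge d_t$}{Set $p=p'=0$\;}
\uElseIf{$\hat f_t(1;\theta_t)<d_t$}{Set $p=p'=1$\;}
\Else{Bisect $[0,1]$ to find $p<p'\le p+\rho/L$ with $\hat f_t(p;\theta_t)<d_t\le\hat f_t(p';\theta_t)$\;}
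Post $p_t=p$ and observe $X_t$\;
Set $z_t=(p,\theta_t)$ if $X_t\ge d_t$, and $z_t=(p',\theta_t)$ otherwise\;
Send $(z_t,y_t)$ to the forecaster\;
}
\end{algorithm}

In every period, $|X_t-f(z_t)|\le\rho$ by the Lipschitz property, and
\begin{equation}\label{eq:between}
\hat f_t(z_t)<d_t\le X_t\qquad\text{or}\qquad X_t<d_t\le\hat f_t(z_t).
\end{equation}
After a bisection, \eqref{eq:between} follows from the choice of $z_t$. In the two boundary cases, it follows from $f(0;\theta_t)=0<d_t\le f(1;\theta_t)$.

\subsection{Regret Linear in the Oracle's Error}\label{sec:est}

An \emph{online regression oracle} for $\F$ is a forecaster that satisfies
\[
\sum_{t=1}^T(\hat f_t(z_t)-y_t)^2-\inf_{g\in\F}\sum_{t=1}^T(g(z_t)-y_t)^2\le\est(T)
\]
on every sequence with labels in $[0,1]$. In particular, the labels need not be the true productions.

\begin{theorem}\label{thm:oracle}
Run Algorithm~\ref{alg} with an online regression oracle, $\rho=1/T$ and labels $y_t=\mathbf 1\{X_t\ge d_t\}$. For every sequence of contexts and demands,
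\[
M_T\le\frac{\est(T)+2}{\min\{\underline d,\,1-\bar d\}}.
\]
\end{theorem}

\begin{proof}
Let $\Delta_t=(\hat f_t(z_t)-y_t)^2-(f(z_t)-y_t)^2$, so that $\sum_t\Delta_t\le\est(T)$. If $y_t=1$, then $f(z_t)=X_t$, and \eqref{eq:between} gives
\[
\Delta_t\ge(1-d_t)^2-(1-X_t)^2\ge(1-d_t)(X_t-d_t).
\]
If $y_t=0$, then $f(z_t)^2\le X_t^2+2\rho$, and \eqref{eq:between} gives
\[
\Delta_t\ge d_t^2-X_t^2-2\rho\ge d_t(d_t-X_t)-2\rho.
\]
Summing over $t$ proves the claim.
\end{proof}

\begin{remark}[Optimality in Terms of $\est$]
Consider one supplier with $k\le T$ contexts, each having an unknown slope in $\{1/2,1\}$. This class has $2^k$ members, so it admits an oracle with $\est(T)=O(k)$~\cite{vovk}. Presenting the contexts in turn forces regret $\Omega(k)$, by Lemma~\ref{lem:treelower} below. Hence no bound that depends only on $T$ and $\est(T)$ is of smaller order in this range. Further progress has to use the structure of the market.
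\end{remark}

\section{Markets with Many Suppliers}\label{sec:many}

With $m$ parameters per supplier, the standard oracle bound is $\est(T)=O(mn\log T)$. This section states the optimal rate (Sections~\ref{sec:layers} and~\ref{sec:rates}) and proves the upper bound (Section~\ref{sec:upper}).

\subsection{Layers and the Main Result}\label{sec:layers}

We split the unknown part of the supply into pieces and record the size and complexity of each.

\begin{definition}[Layers and Signatures]
Let $w>0$ and $k\in\{1,\dots,T\}$. A set of functions of $z$, bounded in absolute value by $w$, is a \emph{layer of width $w$ and dimension $k$} if either $k=T$, or for every integer $j\ge0$ it can be covered by $2^{kj}$ sup-norm balls of radius $2^{-j}w$. A class $\F$ has \emph{signature} $(w_a,k_a)_{a=1}^Q$ if
\[
\F\subseteq g_0+\mathcal L_1+\dots+\mathcal L_Q,
\]
where $g_0$ is a fixed function and $\mathcal L_a$ is a layer of width $w_a$ and dimension $k_a$.
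\end{definition}

Any set of at most $2^k$ functions bounded by $w$ is such a layer. So is any family indexed by $\phi\in[-1,1]^k$ that vanishes at $\phi=0$ and is $w$-Lipschitz in $\phi$ for the sup norms. A misspecification error of size $\varepsilon$ is a layer of width $\varepsilon$ and dimension $T$. For a signature, define
\begin{equation}\label{eq:psi}
K_a=k_1+\dots+k_a,\qquad \Psi_T=\sum_{a=1}^Q w_a\sqrt{k_a\min\{T,K_a\}}.
\end{equation}
Layer $a$ thus contributes the usual rate $w_a\sqrt{k_at}$, but only up to the time $t=K_a$.

\begin{theorem}[Minimax Regret]\label{thm:main}
Fix a signature, listed so that $w_a/\sqrt{k_a}$ is nonincreasing.
\begin{enumerate}
\item[(a)] For every class with this signature, some deterministic policy guarantees $M_T\le C\Psi_T$ on all sequences of contexts and demands. Its regret is at most $C(1+\ell)\Psi_T$. This part also holds for any other order of the layers.
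\item[(b)] Suppose that $\sum_aw_a\le1$, and assign the layers to suppliers in any way that gives each supplier at least one. There is a class of quadratic markets, with each supplier's production equal to a known function plus its own layers, such that the following holds. Every policy, possibly randomized, has regret at least $c\Psi_T$ for some parameters and some context sequence fixed in advance.
\end{enumerate}
\end{theorem}

\subsection{Regret Bounds for Specific Classes}\label{sec:rates}

Giving each supplier a single layer yields the following.

\begin{corollary}[Unequal Sizes]\label{cor:sizes}
Let $w_1\ge\dots\ge w_n>0$ sum to one, and let $m\le T$. Over markets in which $f_i$ is a known function plus a layer of width $w_i$ and dimension $m$, the worst-case minimax regret is
\[
\Theta\Big(m\sum_{i=1}^n w_i\sqrt{\min\{i,\,T/m\}}\Big).
\]
\end{corollary}

Next, consider suppliers of equal size, meaning that each $nf_i$ takes values in $[0,1]$. Let $h$ be nonincreasing on $(0,1]$. We say that the market has \emph{entropy at most $h$} if each $nf_i$ lies in a known class that can be covered by $2^{h(\varepsilon)}$ sup-norm balls of radius $\varepsilon$, for every $\varepsilon$. We call $h$ \emph{regular} if the numbers $h(2^{-j})$, $j\ge0$, form a convex sequence of integers starting at zero. The profile $m\log_2(1/\varepsilon)$ is regular. For any $q>0$, choosing second differences $\lceil2^{qj}\rceil$ gives a regular profile of order $\varepsilon^{-q}$ as $\varepsilon\to0$.

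\begin{theorem}[Equal Sizes]\label{thm:entropy}
Let
\[
\mathcal I(n,T,h)=\int_0^1\min\Big\{T,\ \sqrt{T\,h(\varepsilon)},\ \sqrt n\,h(\varepsilon)\Big\}\,d\varepsilon .
\]
For $n$ suppliers of equal size and entropy at most $h$, some deterministic policy has regret at most $C(1+\ell)\,\mathcal I(n,T,h)$. If $h$ is regular, there is a class of quadratic markets with entropy at most $2h$ on which every policy has worst-case regret at least $c\,\mathcal I(n,T,h)$.
\end{theorem}

Appendix~\ref{app:entropy} derives this from Theorem~\ref{thm:main}. Doubling $h$ at most doubles the integral, so the two bounds match. Table~\ref{tab} evaluates them. The cost of observing only the total is $\sqrt n$ for simple suppliers. It falls to a logarithm at $q=2$ and disappears for $q>2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Entropy per supplier & Only the total observed & Every supplier metered\\
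\hline
$m\log(1/\varepsilon)$ & $m\sqrt n$ & $m$\\
$\varepsilon^{-q}$, $0<q<1$ & $\sqrt n$ & $1$\\
$\varepsilon^{-1}$ & $\sqrt n\,\log(2T/n)$ & $\log(2T)$\\
$\varepsilon^{-q}$, $1<q<2$ & $n^{1/q-1/2}\,T^{1-1/q}$ & $T^{1-1/q}$\\
$\varepsilon^{-2}$ & $\sqrt T\,\log(2n)$ & $\sqrt T$\\
$\varepsilon^{-q}$, $q>2$ & $T^{1-1/q}$ & $T^{1-1/q}$\\
\hline
\end{tabular}
\caption{Order of the minimax regret for the worst class with the given entropy, when $T\ge n$ ($T\ge mn$ in the first row). Constants may depend on $q$. The last column uses Corollary~\ref{cor:zones}.}\label{tab}
\end{table}

\begin{remark}[Lipschitz Classes]
Suppose that each $nf_i$ is Lipschitz in the price and in its own context from $[0,1]^m$. Then $q=m+1$. For every $n$, the regret is $O(T^{m/(m+1)})$ if $m\ge2$, and $O(\sqrt T\log(2n))$ if $m=1$. The bound in~\cite{jsa} for a single $m$-dimensional context is $O(T^{(3m+4)/(3m+6)})$.
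\end{remark}

\subsection{Proof Details of Theorem~\ref{thm:main}(a)}\label{sec:upper}

Let $\xi_1,\dots,\xi_T$ be independent uniform signs. A quantity indexed by $t$ is \emph{predictable} if it is a function of $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$.

\begin{definition}[Trees]
A \emph{$\rho$-tree} of depth $T$ for $\F$ consists of predictable inputs $z_t$, predictable numbers $\mu_t$ and $\gamma_t\ge0$, and a function $g\in\F$ that may depend on all of $\xi$, such that
\[
|g(z_t)-\mu_t-\gamma_t\xi_t|\le\rho\qquad\text{for all }t\text{ and all }\xi.
\]
Its \emph{value} is $\EE\sum_t\gamma_t$. Let $\Phi_T(\F)$ be the supremum of the values of such trees.
\end{definition}

Trees are the only obstacle to accurate forecasting. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Optimal Forecaster]\label{lem:forecaster}
There is a deterministic forecaster with $\sum_t|\hat f_t(z_t)-y_t|\le\Phi_T(\F)$ whenever some $g\in\F$ satisfies $|g(z_t)-y_t|\le\rho$ for all $t$.
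\end{lemma}

The main step is to bound the value of a tree.

\begin{proposition}\label{prop:tree}
If $\F$ has signature $(w_a,k_a)_a$, listed in any order, then $\Phi_T(\F)\le C\Psi_T+2\rho T$.
\end{proposition}

To deduce Theorem~\ref{thm:main}(a), run Algorithm~\ref{alg} with the forecaster of Lemma~\ref{lem:forecaster}, labels $y_t=X_t$ and $\rho=\Psi_T/T$. By \eqref{eq:between}, $M_T\le\sum_t|\hat f_t(z_t)-X_t|\le(C+2)\Psi_T$.

The idea behind the proposition is as follows. Suppose that about $D$ of the gaps $\gamma_t$ exceed $\delta$. We reveal a description of the first layers whose length is a small fraction of $D$. This cannot predict most of those $D$ signs. The unrevealed part of $g$ must therefore correlate with them, and chaining limits this correlation.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Fix a $\rho$-tree. For each $\xi$, write $g=g_0+\sum_au_a$ with $u_a\in\mathcal L_a$. Fix the covers in the definition of a layer, and let $\pi_ju_a$ be a center within distance $2^{-j}w_a$ of $u_a$, with $\pi_0u_a=0$. All random variables below are functions of $\xi$.

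Fix $\delta>0$. Put $I_t=\mathbf 1\{\gamma_t>\delta\}$ and $D=D(\delta)=\EE\sum_tI_t\le T$, and assume that $D>0$.

\medskip\noindent\emph{Step 1: a short description.} Let
\[
j_a=\max\big\{0,\lfloor\log_2(D/(4K_a))\rfloor\big\},\qquad Z=(\pi_{j_a}u_a)_{a=1}^Q .
\]
Then $2^{-j_a}\le\min\{1,8K_a/D\}$, and $j_a=0$ whenever $k_a=T$. The variable $Z$ takes at most $\prod_a2^{k_aj_a}$ values. Since $k_a=K_a-K_{a-1}$, its entropy in nats satisfies
\[
H(Z)\le\sum_ak_a\Big(\ln\frac{D}{4K_a}\Big)_+\le\int_0^{D/4}\ln\frac{D}{4x}\,dx=\frac D4 .
\]
Let $\beta_t=\EE[\xi_t\mid Z,\xi_{<t}]$. By Pinsker's inequality and the chain rule for mutual information,
\begin{equation}\label{eq:info}
\sum_t\EE\beta_t^2\le2\sum_t \mathrm I(Z;\xi_t\mid\xi_{<t})\le2H(Z)\le D/2 .
\end{equation}

\medskip\noindent\emph{Step 2: the remaining correlation is large.} The variables $\eta_t=I_t(\xi_t-\beta_t)$ are martingale differences for the filtration generated by $(Z,\xi_{\le t})$. Given $(Z,\xi_{<t})$, both $\eta_t\xi_t$ and $|\eta_t|$ have mean $I_t(1-\beta_t^2)$. Hence $\EE\sum_t|\eta_t|\le D$, and \eqref{eq:info} gives
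\[
\EE\sum_t\eta_t(\mu_t+\gamma_t\xi_t)=\EE\sum_t\gamma_tI_t(1-\beta_t^2)\ge\frac{\delta D}2 .
\]
Replacing $\mu_t+\gamma_t\xi_t$ by $g(z_t)$ changes the left side by at most $\rho D$. The numbers $g_0(z_t)$ and $(\pi_{j_a}u_a)(z_t)$ are determined by $(Z,\xi_{<t})$, so they contribute zero. Therefore
\begin{equation}\label{eq:corr}
\frac{\delta D}2\le\rho D+\sum_aR_a,\qquad\text{where } R_a=\EE\sum_t\eta_t\,(u_a-\pi_{j_a}u_a)(z_t).
\end{equation}

\medskip\noindent\emph{Step 3: chaining.} Let $\mathcal V$ be a fixed finite set of functions bounded by $b$. For each $v\in\mathcal V$ and $\lambda>0$, Hoeffding's lemma applied period by period gives
\[
\EE\exp\Big(\lambda\sum_t\eta_tv(z_t)-\frac{\lambda^2b^2}2\sum_tI_t\Big)\le1 .
\]
Sum over $v$, apply Jensen's inequality and optimize $\lambda$. This yields
\begin{equation}\label{eq:max}
\EE\max_{v\in\mathcal V}\sum_t\eta_tv(z_t)\le b\sqrt{2D\ln|\mathcal V|}.
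\end{equation}
If $k_a<T$, expand $u_a-\pi_{j_a}u_a=\sum_{j\ge j_a}(\pi_{j+1}u_a-\pi_ju_a)$. The $j$th term lies in a fixed set of at most $2^{k_a(2j+1)}$ functions bounded by $\frac32\,2^{-j}w_a$. By \eqref{eq:max},
\[
R_a\le Cw_a\sqrt{Dk_a}\sum_{j\ge j_a}2^{-j}\sqrt{2j+1}\le C'w_a\sqrt{Dk_a}\;2^{-3j_a/4}.
\]
If $k_a=T$, the same bound holds, because $R_a\le w_aD\le w_a\sqrt{Dk_a}$ and $j_a=0$. Substituting into \eqref{eq:corr}, we obtain $\delta\le2\rho+\Gamma(D(\delta))$, where
\[
\Gamma(x)=2C'\sum_aw_a\sqrt{\frac{k_a}x}\,\min\Big\{1,\Big(\frac{8K_a}x\Big)^{3/4}\Big\}.
\]

\medskip\noindent\emph{Step 4: integration over $\delta$.} The function $\Gamma$ is decreasing. Thus $0<x\le D(\delta)$ implies both $x\le T$ and $\delta\le2\rho+\Gamma(x)$. Comparing the areas of these two regions in the $(\delta,x)$ plane,
\[
\EE\sum_t\gamma_t=\int_0^\infty D(\delta)\,d\delta\le2\rho T+\int_0^T\Gamma(x)\,dx .
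\]
Finally, $\int_0^Tx^{-1/2}\min\{1,(B/x)^{3/4}\}\,dx\le6\sqrt{\min\{T,B\}}$ for all $B>0$. Taking $B=8K_a$ shows that $\int_0^T\Gamma=O(\Psi_T)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). The difficulty is that one exact observation could reveal all the parameters through its low-order digits. We therefore build parameters for which each observation reveals exactly one new sign.

\subsection{Hiding the Parameters from Exact Observations}

The next lemma shows that such a construction suffices.

\begin{lemma}[Trees Force Regret]\label{lem:treelower}
Consider a quadratic market whose parameters are functions of $\xi$. Suppose that the contexts are predictable, and that $A_t=\mu_t+\gamma_t\xi_t$ with predictable $\mu_t$ and $\gamma_t\ge0$. Then every policy has regret at least $\frac1{56}\EE\sum_t\gamma_t$ for some value of $\xi$.
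\end{lemma}

\begin{proof}
By induction, $p_t$ is determined by $\xi_{<t}$ and the policy's randomness. Condition on these. The two equally likely clearing prices $1/(4(\mu_t\pm\gamma_t))$ differ by at least $\gamma_t/2$, since both slopes are at most one. So $|p_t-p_t^*|$ has conditional mean at least $\gamma_t/4$, and $|X_t-d_t|=A_t|p_t-p_t^*|$ has conditional mean at least $\gamma_t/8$. For some $\xi$, the expected imbalance is thus at least $\frac18\EE\sum_t\gamma_t$. By Lemma~\ref{lem:metrics}, the regret is at least one seventh of this.
\end{proof}

Let $B$ be a set of layers with total dimension $\kappa$. We view $\RR^\kappa$ as having one block of length $k_a$ for each $a\in B$. A vector $\sigma\in\RR^\kappa$ is \emph{admissible} if each block $a$ has exactly one nonzero entry, equal to $\pm w_a$.

\begin{lemma}[Hidden Walk]\label{lem:walk}
Suppose that $w_a/\sqrt{k_a}\ge r>0$ for all $a\in B$, and let $\tau\le\lceil\kappa/4\rceil$. There are predictable admissible vectors $\sigma_1,\dots,\sigma_\tau$ and a vector $\phi=\phi(\xi)\in[-1,1]^\kappa$ such that, for all $t\le\tau$,
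\[
\ip{\sigma_t}{\phi}=\mu_t+\gamma_t\xi_t,\qquad \mu_t\text{ and }\gamma_t\text{ are predictable},\qquad\gamma_t\ge r\sqrt\kappa/4 .
\]
\end{lemma}

\begin{proof}
Starting from $\phi^0=0$, we construct $\phi^t\in[-1,1]^\kappa$, depending on $\xi_{\le t}$, with $\|\phi^t\|_2^2=t/4$. Call a coordinate \emph{frozen} at step $t$ if it exceeds $1/2$ in absolute value in $\phi^{t-1}$. By the norm identity, at most $t-1$ coordinates are frozen.

Let $E_t$ be the space of vectors that vanish on the frozen coordinates and are orthogonal to $\sigma_1,\dots,\sigma_{t-1}$ and to $\phi^{t-1}$. Its codimension is zero for $t=1$, and at most $2(t-1)+1$ afterwards. In both cases it is at most $3(t-1)<3\kappa/4$. Let $\Pi$ be the orthogonal projection onto $E_t$.

For a uniformly random admissible $\sigma$, the matrix $\EE[\sigma\sigma^\top]$ is diagonal, with entries $w_a^2/k_a\ge r^2$. Hence $\EE\|\Pi\sigma\|_2^2\ge r^2\dim E_t\ge r^2\kappa/4$. Choose an admissible $\sigma_t$ with $\|\Pi\sigma_t\|_2\ge r\sqrt\kappa/2$, and set
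\[
v_t=\frac{\Pi\sigma_t}{2\|\Pi\sigma_t\|_2},\qquad\phi^t=\phi^{t-1}+\xi_tv_t .
\]
The step has length $1/2$ and moves no frozen coordinate, so $\phi^t$ stays in the cube. It is orthogonal to $\phi^{t-1}$, so $\|\phi^t\|_2^2=t/4$.

Let $\phi=\phi^\tau$. All steps after the $t$th are orthogonal to $\sigma_t$. Therefore
\[
\ip{\sigma_t}{\phi}=\ip{\sigma_t}{\phi^{t-1}}+\xi_t\,\|\Pi\sigma_t\|_2/2,
\]
which has the required form.
\end{proof}

\subsection{Proof Details of Theorem~\ref{thm:main}(b)}

\paragraph{The market.} Layer $a$ has a private parameter $\phi_a\in[-1,1]^{k_a}$ and a context $\sigma_a\in\RR^{k_a}$. The context is either zero or $\pm w_a$ times a coordinate vector. Let $W_i$ be the total width of the layers owned by supplier $i$, and let $W=\sum_iW_i\le1$. Supplier $i$ has slope
\begin{equation}\label{eq:market}
\alpha_i=\frac{3W_i}{4W}+\frac14\sum_{a\text{ owned by }i}\ip{\sigma_a}{\phi_a}.
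\end{equation}
Each slope is positive, and their sum lies in $[1/2,1]$. The functions $p\ip{\sigma_a}{\phi_a}/4$ form a layer of width $w_a$ and dimension $k_a$, as one sees by cutting each coordinate of $\phi_a$ into $2^j$ equal intervals.

\paragraph{Grouping the layers.} Let $B_1=\{1\}$. Given $B_1,\dots,B_j$ of total dimension $S_j$, let $B_{j+1}$ be the shortest run of subsequent layers with total dimension at least $\min\{T,S_j\}$. Stop when no such run exists, possibly leaving some layers over. Let $\kappa_j$ be the total dimension of $B_j$, and let $\bar\kappa_j=\min\{T,\kappa_j\}$. Let $r_j$ be the ratio $w_a/\sqrt{k_a}$ of the last layer of $B_j$, which is the smallest in that group. With $S_0=0$, either $\kappa_j\ge T$ or $\kappa_j\ge S_{j-1}$. Hence
\[
\min\{T,S_j\}\le2\bar\kappa_j .
\]

Charge to $B_j$ its own last layer and all layers of $B_{j+1}$ except the last. If $B_j$ is the final group, charge the leftover layers in place of the latter. Every layer is charged exactly once. The layers charged to $B_j$ have ratio at most $r_j$ and total dimension at most $\bar\kappa_j+\min\{T,S_j\}\le3\bar\kappa_j$. They also satisfy $K_a\le2S_j$, so $\min\{T,K_a\}\le4\bar\kappa_j$. Writing $w_a\sqrt{k_a}=(w_a/\sqrt{k_a})\,k_a$ in \eqref{eq:psi}, we get
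\begin{equation}\label{eq:groups}
\Psi_T\le6\sum_jr_j\bar\kappa_j^{3/2}.
\end{equation}

\paragraph{Running the groups together.} Apply Lemma~\ref{lem:walk} to each $B_j$ with $\tau_j=\min\{T,\lceil\kappa_j/4\rceil\}\ge\bar\kappa_j/4$. All groups start in period one and use \emph{the same signs} $\xi_t$, so their gaps add. A group's contexts are zero after period $\tau_j$, and leftover layers always have context zero. By \eqref{eq:market}, the total slope is $A_t=\mu_t+\gamma_t\xi_t$ with predictable $\mu_t$ and $\gamma_t\ge0$. By \eqref{eq:groups},
\[
\sum_t\gamma_t\ge\frac14\sum_j\tau_j\,\frac{r_j\sqrt{\kappa_j}}4\ge\frac1{64}\sum_jr_j\bar\kappa_j^{3/2}\ge\frac{\Psi_T}{384}.
\]
Lemma~\ref{lem:treelower} completes the proof.\hfill$\square$

\section{Discussion of Model Extensions and Future Work}

We consider finer metering (Section~\ref{sec:zones}) and finite sets of supplier types (Section~\ref{sec:finite}), and then list some open questions.

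\subsection{Metering Suppliers Separately}\label{sec:zones}

Suppose that the suppliers are partitioned into zones. The operator still posts one price, but now observes the total production of each zone.

\begin{corollary}[Zonal Metering]\label{cor:zones}
If each zone has its own class and signature, then Theorem~\ref{thm:main} holds with $\Psi_T$ replaced by the sum of its values over the zones. If every zone contains $\nu$ of the $n$ equal suppliers, then Theorem~\ref{thm:entropy} holds with $\mathcal I(\nu,T,h)$ in place of $\mathcal I(n,T,h)$.
\end{corollary}

\begin{proof}
For the upper bound, run the forecaster of Lemma~\ref{lem:forecaster} in each zone, with that zone's production as the label. Give Algorithm~\ref{alg} the sum of the forecasts. Each label is within $\rho$ of the zone's supply at $z_t$, because the zones' increments between $p$ and $p'$ are nonnegative and sum to at most $\rho$. By \eqref{eq:between}, $M_T$ is at most the sum of the zones' forecast errors. Now apply Proposition~\ref{prop:tree} with $\rho$ small enough.

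For the lower bound, form the groups within each zone and run all of them with the same signs. Every reading in period $t$ is determined by $p_t$ and $\xi_{\le t}$. This is all that the proof of Lemma~\ref{lem:treelower} requires of the observations.

Finally, a zone of $\nu$ equal suppliers is a $\nu$-supplier market scaled by $\nu/n$. The estimates of Appendix~\ref{app:entropy} apply to each of the $n/\nu$ zones.
\end{proof}

The ratio $\mathcal I(n,T,h)/\mathcal I(1,T,h)$ is at most $\sqrt n$. This compares the worst classes of a given entropy. For a particular class, the gap can be far larger.

\begin{example}[Two Suppliers That Mask Each Other]
For $\phi\in\{\pm1\}^T$, let $e(\phi)=\sum_t3^{-t}\phi_t$. This number lies in $(-1/2,1/2)$ and determines $\phi$. Let the context be the period $t$, and give two suppliers with parameters $\phi$ and $\phi'$ the slopes
\[
\alpha_{1t}=\frac38+\frac{\phi_t+e(\phi)}{16},\qquad\alpha_{2t}=\frac38-\frac{e(\phi')}{16}.
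\]
With separate meters, one period at price one reveals both parameters, so the regret is $O(1)$. If only the total is observed, take $\phi=\phi'=\xi$. Then $A_t=3/4+\xi_t/16$, and Lemma~\ref{lem:treelower} gives regret $\Omega(T)$.
\end{example}

\subsection{Finitely Many Supplier Types}\label{sec:finite}

A bounded, nonzero entropy profile is not regular, and the construction in Lemma~\ref{lem:walk} uses real parameters. For finite classes, we obtain nearly matching bounds.

\begin{proposition}\label{prop:finite}
Suppose that each of $n$ equal suppliers has at most $2^k$ possible supply functions, where $k\ge1$ is an integer, and that $T\ge kn$. Some policy has regret $O(k\sqrt n)$. There is such a class of quadratic markets on which every policy has worst-case regret $\Omega\big(k\sqrt{n/\log(2n)}\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:finite}. We do not know which bound is closer to the truth.

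\subsection{Other Future Directions}

The policy of Theorem~\ref{thm:oracle} needs one oracle update and $O(\log(2+LT))$ evaluations of the forecast per period. The optimal policy relies on Lemma~\ref{lem:forecaster}, which gives no efficient procedure, and it would be useful to attain $\Psi_T$ using oracles for the individual suppliers. Our proof of Theorem~\ref{thm:main}(a) also uses the exact total production. We leave open whether the same bound holds when the operator learns only whether demand was met, and what the optimal rate is with noisy meters.

\section{Conclusion}

With exact observations and a known supply class, the factor $T^{2/3}$ in contextual equilibrium pricing can be removed. The regret is at most of the order of the oracle's error, and its worst case over all classes with a given signature is of order $\Psi_T$. For $n$ equal suppliers with $m$ parameters each, this stops growing with the horizon at $\Theta(m\sqrt n)$. Metering each supplier removes the factor $\sqrt n$, and no pricing policy that sees only the total can do so.

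\appendix

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:metrics}]
By definition, $U_T\le M_T$. If $p_t\le p_t^*$, then $x_{it}\le x_{it}^*$ for all $i$, so period $t$ contributes at most zero to $C_T$ and $P_T$. Suppose that $p_t>p_t^*$. Since $x_{it}$ is optimal at the price $p_t$,
\[
c_{it}(x_{it})-c_{it}(x_{it}^*)\le p_t(x_{it}-x_{it}^*).
\]
Summing over $i$ bounds the cost term by $X_t-d_t$. By \eqref{eq:smooth}, the payment term is $p_t(X_t-d_t)+d_t(p_t-p_t^*)\le(1+\ell)(X_t-d_t)$.

In a quadratic market, the total cost is $X_t^2/(2A_t)$ and the payment is $X_t^2/A_t$, so $P_T=2C_T$. The cost term equals $(X_t-d_t)\cdot(X_t+d_t)/(2A_t)$. The second factor is at least $1/4$ when $X_t\ge d_t$, and at most $1/2$ otherwise. Hence $C_T\ge\frac14(M_T-U_T)-\frac12U_T$, which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecaster}]
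For nonempty $V\subseteq\F$, let $V_{z,y}=\{g\in V:|g(z)-y|\le\rho\}$. Call $y$ \emph{feasible} at $z$ if this set is nonempty. All values $\Phi_s(V)$ are finite, and $\Phi_0=0$.

Fix $z$ and $s\ge1$, and let $y$ and $y'$ be feasible, possibly equal. We can join a tree for $V_{z,y}$ and a tree for $V_{z,y'}$ under a root with input $z$, center $(y+y')/2$ and gap $|y-y'|/2$. Therefore
\[
|y-y'|+\Phi_{s-1}(V_{z,y})+\Phi_{s-1}(V_{z,y'})\le2\Phi_s(V).
\]
For each feasible $y$, take the closed interval with center $y$ and radius $\Phi_s(V)-\Phi_{s-1}(V_{z,y})$. The inequality says that these radii are nonnegative and that any two of the intervals meet. Pairwise intersecting compact intervals have a common point.

With $s$ periods remaining, let $V$ be the set of functions that are within $\rho$ of all past labels. Let the forecast at $z$ be such a common point. The error on a label $y$ is then at most $\Phi_s(V)-\Phi_{s-1}(V_{z,y})$, and these bounds telescope to $\Phi_T(\F)$.
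\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

Write $\mathcal I=\mathcal I(n,T,h)$ and $h_j=h(2^{-j})$, and let
\[
\psi(x)=\min\{T,\sqrt{Tx},\sqrt n\,x\}=\sqrt{\min\{T,x\}\min\{T,nx\}} .
\]
The function $\psi$ is nondecreasing and concave with $\psi(0)=0$, so it is subadditive. Since $h$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
\mathcal I\le\sum_{j\ge1}2^{-j}\psi(h_j)\le2\,\mathcal I .
\end{equation}
If $\mathcal I=0$, the supply functions are known and there is nothing to prove. Assume that $\mathcal I>0$.

\paragraph{Upper bound.} Let $g_{ij}$ be a center within distance $2^{-j}$ of $nf_i$ in the given cover, with $g_{i0}=0$. For any $J$,
\[
f=\sum_{j=1}^J\sum_{i=1}^n\frac{g_{ij}-g_{i,j-1}}n+u,\qquad\|u\|_\infty\le2^{-J}.
\]
The $(i,j)$ term is bounded by $3\cdot2^{-j}/n$ and has at most $2^{2h_j}$ possible values. If $h_j<1$, it is a known function, and we put $k_j=0$. Otherwise it lies in a layer of dimension $k_j=\min\{T,\lceil2h_j\rceil\}\le3h_j$.

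List the layers by increasing $j$, and put $u$ last as a layer of dimension $T$. At level $j$, the cumulative dimension is at most $n(k_1+\dots+k_j)$. Hence
\begin{align*}
\Psi_T&\le3\sum_{j\le J}2^{-j}\psi(k_1+\dots+k_j)+2^{-J}T\\
&\le9\sum_{j\le J}2^{-j}\sum_{l\le j}\psi(h_l)+2^{-J}T\ \le\ 36\,\mathcal I+2^{-J}T,
\end{align*}
by subadditivity and \eqref{eq:dyadic}. Take $J$ large and apply Theorem~\ref{thm:main}(a).

\paragraph{Lower bound.} Let $h$ be regular, and put $h_{-1}=0$. For $l\ge1$, the numbers $k_l=h_l-2h_{l-1}+h_{l-2}$ are nonnegative integers, and
\[
h_j=\sum_{l=1}^{j}(j-l+1)k_l .
\]
By \eqref{eq:dyadic} and subadditivity,
\[
\mathcal I\le\sum_l\psi(k_l)\sum_{j\ge l}(j-l+1)2^{-j}=4\sum_l2^{-l}\psi(k_l).
\]
Choose $J$ with $\sum_{l\le J}2^{-l}\psi(k_l)\ge\mathcal I/8$. For each $l\le J$ with $k_l\ge1$, give every supplier a layer of width $2^{-l}/n$ and dimension $\bar k_l=\min\{T,k_l\}$. The widths sum to at most one. Consider the resulting market \eqref{eq:market}, in which each $nf_i$ takes values in $[0,1]$.

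We first check its entropy. Fix $j\ge1$. For $l\le j$, cut each parameter of level $l$ into $4^{j-l}$ equal intervals and round it to a midpoint. Replace the parameters of higher levels by zero. This changes $nf_i$ by at most
\[
\frac14\sum_{l\le j}2^{-l}4^{l-j}+\frac14\sum_{l>j}2^{-l}\le2^{-j},
\]
and it uses at most $\sum_{l\le j}2(j-l)k_l=2h_{j-1}$ bits. For $2^{-j}\le\varepsilon\le2^{-j+1}$, we have $h_{j-1}\le h(\varepsilon)$. So the entropy is at most $2h$.

Now sort the layers as in Theorem~\ref{thm:main}. The $i$th of the $n$ layers of level $l$ has cumulative dimension at least $i\bar k_l$. Therefore
\[
\Psi_T\ge\sum_{l\le J}\frac{2^{-l}}n\sum_{i=1}^n\sqrt{\bar k_l\min\{T,i\bar k_l\}}
\ge\sum_{l\le J}2^{-l}\psi(k_l)\cdot\frac1n\sum_{i=1}^n\sqrt{\frac in}\ge\frac{\mathcal I}{12}.
\]
Theorem~\ref{thm:main}(b) completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

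The upper bound is Theorem~\ref{thm:main}(a) with $n$ layers of width $1/n$ and dimension $k$.

For the lower bound, supplier $i$ has type $\phi_i\in\{\pm1\}^k$. Its context is a pair $(j,\sigma_i)$ with $j\le k$ and $\sigma_i\in\{0,\pm1\}$, and its slope is $(3+\sigma_i\phi_{ij})/(4n)$. We use $k$ phases of at most $n$ periods, with a common index $j$ in phase $j$, and set $\sigma=0$ in all remaining periods. In phase $j$, the total slope is $3/4+\ip\sigma v/(4n)$, where $v=(\phi_{1j},\dots,\phi_{nj})$. Different phases use different coordinates of the types. By Lemma~\ref{lem:treelower}, it suffices to achieve $\sum_t\gamma_t=\Omega(\sqrt{n/\log(2n)})$ in one phase.

For bounded $n$, one period with $\sigma=(1,\dots,1)$ and $v=\xi_t\sigma$ gives $\gamma_t=1/4$. So let $n$ be large.

Suppose that $V\subseteq\{\pm1\}^n$ has at least $2^{3n/4}$ elements. Draw $v$ and $v'$ uniformly from $V$, and $\sigma$ uniformly from $\{\pm1\}^n$, all independently. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ points. Hence, with probability at least $1/2$, the vectors $v$ and $v'$ differ in $s\ge n/10$ coordinates. In that case $\ip\sigma{v'-v}$ is twice a sum of $s$ independent signs. By the de Moivre--Laplace tail estimate, such a sum exceeds $\sqrt{s\ln n}$ with probability $n^{-1/2+o(1)}\ge1/n$.

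So for some fixed $\sigma$, the event $\ip\sigma{v'}-\ip\sigma v\ge c\sqrt{n\ln n}$ has probability at least $1/(2n)$. The map $\ip\sigma\cdot$ takes at most $n+1$ values. Some pair of values $y,y'$ with $y'-y\ge c\sqrt{n\ln n}$ therefore has probability at least $1/(2n(n+1)^2)\ge n^{-4}$. In particular, each of these two values is taken on at least $n^{-4}|V|$ points of $V$.

Start from $V=\{\pm1\}^n$. In each period, present this $\sigma$. Then restrict $V$ to the points with value $y'$ if $\xi_t=1$, and to those with value $y$ otherwise. The size condition holds for $\lfloor n/(16\log_2n)\rfloor$ periods, after which we let $v$ be any remaining point. The contexts are predictable, and each period has gap $\gamma_t=(y'-y)/(8n)=\Omega(\sqrt{\ln n/n})$. The gaps sum to $\Omega(\sqrt{n/\ln n})$, as required.\hfill$\square$

\end{document}
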